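\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\def\la{\lessapprox}
\def\ga{\gtrapprox}
\def\tilde{\widetilde}

\begin{document}
\title{On the Exact Smoothness Threshold for Weak Convergence of Blurring and Nonblurring Processes, with a Central Limit Theorem in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how smooth a density must be for Donsker's theorem to survive $t$ mean-shift iterations. With the normal weight, the empirical process of the blurred sample converges weakly for every density in the H\"older class $C^\beta$ if and only if $\beta>2\cdot3^t-3$. For the nonblurring process the threshold is $4t-1$. No symmetry or moment condition is needed, and continuous piecewise monotone densities are covered for every $t$. These results extend and correct a theorem of Chen, Fujisawa, Huang and Hwang. They rest on a linear expansion of the blurring process that holds uniformly over all distributions on $\R^d$. The expansion also gives a Central Limit Theorem in every dimension, for weights that need not be log-concave.

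\noindent{\bf Keywords}: Blurring process, Weak convergence, Central limit theorem, Influence function.
\end{abstract}

\section{Introduction}

Mean-shift algorithms (Fukunaga and Hostetler, 1975; Cheng, 1995) repeatedly move each observation to a local weighted average. For a weight $w>0$ and a distribution $\mu$ on $\R^d$, put
\[
\rho_\mu(u)=\int w(v-u)\,d\mu(v),\qquad
\eta_\mu(u)=\frac1{\rho_\mu(u)}\int v\,w(v-u)\,d\mu(v).
\]
Let $X_1,\dots,X_n$ be independent with law $F$, and let $F_n$ be their empirical distribution. Started at $X_i$, the nonblurring and blurring processes are, respectively,
\[
x_i^{[t+1]}=\eta_{F_n}(x_i^{[t]}),\qquad
x_i^{(t+1)}=\eta_{F_n^{(t)}}(x_i^{(t)}),
\]
where $F_n^{(t)}$ is the empirical distribution of the $x_i^{(t)}$. Running the blurring recursion from $F$ gives population laws $F^{(t)}$. The distributions $F_n^{[t]}$ and $F^{[t]}$ are defined likewise.

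Convergence of the blurring algorithm was studied by Cheng (1995), Chen (2015) and Yamasaki and Tanaka (2024). Carreira-Perpi\~n\'an (2006) found that it shrinks normal clusters cubically. For the nonblurring update, Xiang and Chen (2016) bounded the sampling error when the density is bounded below on a compact support. Ganguly and Sengupta (2026) proved quantitative laws of large numbers for blurring with the normal weight and any law with a finite mean. They also obtained an $O(n^{-1/2})$ trajectory error, uniformly in time, for compactly supported laws. These results bound the error but do not identify its distribution.

The closest work is Chen, Fujisawa, Huang and Hwang (2016), cited here in its arXiv version. They take $d=1$, a continuous symmetric density and a symmetric log-concave weight. Their main theorem asserts that
\[
Z_n^{(t)}=\sqrt n\,(F_n^{(t)}-F^{(t)})
\]
converges weakly to a Gaussian process. We keep two of their ideas, namely that the updates preserve order and that the distribution function can be studied by inverting the update.

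As a statement about the whole process, however, their theorem needs more than continuity. The reason can be seen informally in an isolated cluster of mass $p$ and width $\delta$. After $t$ blurring steps its width is about $\delta^{3^t}$, while its centre still fluctuates by $\delta/\sqrt{np}$. Near the cluster, $Z_n^{(t)}$ therefore has size $\sqrt p\,\delta^{1-3^t}$. A $C^\beta$ density can have infinitely many clusters with $p\asymp\delta^{\beta+1}$, which suggests the threshold $\beta=2\cdot3^t-3$. The main work is to show that no other configuration is worse.

This article makes two contributions. The first is a linear expansion of the blurring process with no assumption at all on $F$, together with the resulting Central Limit Theorem in $\R^d$. The second is the exact smoothness threshold for weak convergence of both processes on the line, without symmetry or moments. Section~\ref{sec:main} states the results and Section~\ref{sec:loc} applies them to location estimation. The proofs are in the Appendix.

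\section{Main Results}\label{sec:main}

The number of iterations $t\ge1$ is fixed. We write $\mu\phi=\int\phi\,d\mu$, and $\|\cdot\|_p$ is the norm of $L^p(F)$. Each result says which of the following conditions it uses.
\begin{itemize}\itemsep=0pt
\item[C1.] $w=e^{-V}$, where $V:\R^d\to[0,\infty)$ is twice continuously differentiable and, for some $k\ge1$,
$|z|+|\nabla V(z)|+|\nabla^2V(z)|\le k\{1+V(z)\}^k$.
\item[C2.] $d=1$, $V$ is even and convex, and $F$ has a continuous density $f$.
\item[C3.] $0<\inf V''\le\sup V''<\infty$.
\end{itemize}
The normal weight meets all the requirements on $w$. Condition C1 also admits $\exp\{-(1+|z|^2)^\alpha\}$ for every $\alpha>0$, so it does not imply log-concavity.

\subsection{Weak convergence of blurring process}

Let $T_0={\rm id}$ and $T_{s+1}=\eta_{F^{(s)}}\circ T_s$, so that $F^{(s)}$ is the law of $T_sX_1$. Define $T_{n,s}$ in the same way from $F_n$, and put $\Delta_s=T_{n,s}-T_s$. The denominators met along the path of $x$, and the corresponding weighted laws, are
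\[
r_s(x)=\rho_{F^{(s)}}(T_sx),\quad r(x)=\min_{s<t}r_s(x),\quad
\pi_{s,x}(dy)=\frac{w(T_sy-T_sx)}{r_s(x)}\,dF(y).
\]
The function $r$ is continuous with values in $(0,1]$. Linearizing one update leads to
\begin{align*}
h_s(x,y)&=(T_sy-T_{s+1}x)\,w(T_sy-T_sx)/r_s(x),\\
J_s(x,y)&=I-(T_sy-T_{s+1}x)\,\nabla V(T_sy-T_sx)^\top,\\
A_s\phi(x)&=\phi(x)+\int J_s(x,y)\{\phi(y)-\phi(x)\}\,\pi_{s,x}(dy).
\end{align*}
The influence of an observation $z$ on the path of $x$ is $\psi_s(x,z)$, where
\[
\psi_0=0,\qquad \psi_{s+1}(\cdot,z)=h_s(\cdot,z)+A_s\psi_s(\cdot,z).
\]
Since $r$ is not bounded below, we first show that small denominators carry little mass. Put $\ell(\lambda)=\log(e/\lambda)$.

\begin{lemma}\label{lem:basic}
Assume C1. Let $0<\lambda\le1$, $\eps>0$ and $s\le t$. The following hold with constants that do not depend on $F$, $x$ or $\lambda$.
\begin{enumerate}\itemsep=0pt
\item $F\{y:\max_{j\le t}|T_jy-y|>C\ell(\lambda)^C\}\le\lambda$.
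\item $F\{y:T_sy\in Q,\ r(y)\le\lambda\}\le C\lambda^{1-\eps}$ for all unit cubes $Q$.
\item $\int\{1+V(T_sy-T_sx)\}^j\,r(y)^{-\alpha}\pi_{s,x}(dy)\le Cr(x)^{-\alpha-\eps}$ for $s<t$, $j\ge0$ and $0\le\alpha<1$.
\item $F\psi_s(x,\cdot)=0$, and $\|\psi_s(x,\cdot)\|_p\le Cr(x)^{-1+1/p-\eps}$ for $1\le p<\infty$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. It leads to the next theorem, proved in Appendix~\ref{app:exp}, in which $nr(x)$ acts as a local sample size.

\begin{theorem}\label{thm:exp}
Assume C1 and let $\delta,\eps,D>0$. There is a constant $C=C(d,w,t,\delta,\eps,D)$ such that, for every distribution $F$ on $\R^d$ and every $n$, with probability at least $1-Cn^{-D}$,
\[
\Big|T_{n,t}x-T_tx-\frac1n\sum_{i=1}^n\psi_t(x,X_i)\Big|\le\frac{n^\eps}{n\,r(x)}
\quad\text{for all $x$ with } r(x)\ge n^{\delta-1}.
\]
\end{theorem}

To control $Z_n^{(t)}$ on the whole line, we must compare the fluctuation $\Delta_t$ with the contraction $T_t'$. Say that $f\in C^\beta$ if $f$ has bounded derivatives of orders $0,\dots,j$, where $j=\lceil\beta\rceil-1$, and $f^{(j)}$ is H\"older of order $\beta-j$ on $\R$. We consider two classes of densities, each with an exponent $a$.
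\begin{itemize}\itemsep=0pt
\item[(P)] $\R$ is a finite union of intervals on each of which $f$ is monotone. Put $a=0$.
\item[(H)] $f\in C^\beta$ for some $\beta>2\cdot3^t-3$. Put $a=1/(\beta+1)$.
\end{itemize}
In both cases $a(3^t-1)<1/2$. For functions of $x$, we write $\phi\la\phi_1$ if $\phi\le C_\eps r(x)^{-\eps}\phi_1$ for every $\eps>0$. The next two lemmas are proved in Appendices~\ref{app:contr} and~\ref{app:fluct}.

\begin{lemma}\label{lem:contr}
Assume C1--C3 and either (P) or (H). Then $f\la r^{1-a}$, and $r^{a(3^s-1)}\la T_s'\la1$ for $s\le t$.
\end{lemma}

\begin{lemma}\label{lem:fluct}
Under the same assumptions, for each $\gamma>a(3^t-3)$ there is $K_n=O_p(1)$ such that
\[
|\Delta_t(x)|\le K_n\Big\{\frac{T_t'(x)}{n\,r(x)^{1+\gamma}}\Big\}^{1/2}
\quad\text{for all $x$ with } r(x)\ge n^{-3/5}.
\]
\end{lemma}

Lemma~\ref{lem:fluct} says that strongly contracted points also fluctuate less. This gain is what makes the threshold exact. Let $B$ be a standard Brownian bridge, and define
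\begin{equation}\label{eq:kappa}
\kappa_x(y)=1_{\{y\le x\}}-F(x)-\frac{f(x)}{T_t'(x)}\psi_t(x,y),\qquad
Z^{(t)}(T_tx)=\int\kappa_x(y)\,dB(F(y)),
\end{equation}
with $Z^{(t)}=0$ outside $T_t(\R)$. The covariance of $Z^{(t)}(T_tx)$ and $Z^{(t)}(T_tx')$ is $F(\kappa_x\kappa_{x'})$.

\begin{theorem}\label{thm:main}
\begin{enumerate}\itemsep=0pt
\item Assume C1 and C2. Then $Z_n^{(t)}\rightsquigarrow Z^{(t)}$ in $\ell^\infty(T_t(K))$ for every compact interval $K$ on which $T_t'>0$. Under C3 every compact interval qualifies.
\item Assume C1--C3 and either (P) or (H). Then $Z_n^{(t)}\rightsquigarrow Z^{(t)}$ in $\ell^\infty(\R)$, and the limit is tight.
\item Let $w$ be as in C1--C3 and let $0<\beta\le2\cdot3^t-3$. There is a symmetric density in $C^\beta$, with all moments finite, for which $Z_n^{(t)}$ has no weak limit in $\ell^\infty(\R)$. After the quantile transformation it has none in the Skorokhod space $D[0,1]$ either.
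\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Class (P) contains all continuous unimodal densities, however heavy their tails.

\begin{corollary}
For a weight as in C1--C3, $Z_n^{(t)}$ converges weakly in $\ell^\infty(\R)$ for every density in $C^\beta$ if and only if $\beta>2\cdot3^t-3$.
\end{corollary}

Chen et al.\ (2016) also use the double exponential weight. It is treated in Appendix~\ref{app:dexp}, and it shows that log-concavity alone does not suffice for (ii).

\begin{remark}\label{rem:dexp}
Let $d=1$ and $w(z)=e^{-|z|}$, and let $F$ have a continuous density. Theorem~\ref{thm:exp} and Theorem~\ref{thm:main}(i) remain true. However, $\sup|Z_n^{(1)}|$ is not bounded in probability whenever $F$ has compact support.
\end{remark}

\subsection{Weak convergence of nonblurring process}

Let $T_{[s]}$ be the $s$-fold iterate of $\eta_F$. Set $\psi_{[0]}=0$ and
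\[
\psi_{[s+1]}(x,z)=h_0(T_{[s]}x,z)+\eta_F'(T_{[s]}x)\,\psi_{[s]}(x,z).
\]
Define $Z^{[t]}$ by (\ref{eq:kappa}) with $T_{[t]}$ and $\psi_{[t]}$. The smoothness required now grows only linearly in $t$, as shown in Appendix~\ref{app:nb}.

\begin{theorem}\label{thm:nb}
Let $d=1$ and $w(z)=e^{-z^2/2}$. All three parts of Theorem~\ref{thm:main} hold for $\sqrt n(F_n^{[t]}-F^{[t]})$ and $Z^{[t]}$, with $4t-1$ in place of $2\cdot3^t-3$ in (H) and in (iii).
\end{theorem}

\subsection{Central Limit Theorem}

We return to blurring in $\R^d$. Let $\varphi$ have bounded continuous first and second derivatives. A coordinate function, for example, gives the mean of the updated sample. Put
\[
\Psi(z)=\varphi(T_tz)-F^{(t)}\varphi+\int\nabla\varphi(T_tx)^\top\psi_t(x,z)\,dF(x),\qquad
S_n=\sqrt n\,(F_n^{(t)}-F^{(t)})\varphi .
\]

\begin{theorem}\label{thm:clt}
Assume C1 and let $\eps,\tau>0$.
\begin{enumerate}\itemsep=0pt
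\item If $\varphi$ has compact support, then $S_n\rightsquigarrow N(0,\|\Psi\|_2^2)$ for every $F$. The Kolmogorov distance between the two laws is at most $Cn^{-1/2+\eps}$, uniformly over all $F$ with $\|\Psi\|_2\ge\tau$.
\item If $E|X_1|^q<\infty$ for some $q\ge2$ with $q>d$, then $S_n\rightsquigarrow N(0,\|\Psi\|_2^2)$ with no condition on the support of $\varphi$.
\item If $2\le q<d$, $w(z)=e^{-|z|^2/2}$, $t=1$ and $\varphi(x)=x_1$, there is $F$ with $E|X_1|^q<\infty$ for which $S_n$ is not bounded in probability.
\end{enumerate}
\end{theorem}

Thus a finite variance suffices on the line, while for $d\ge3$ the critical number of moments is $d$. The proof is in Appendix~\ref{app:clt}.

\section{Application to location estimation}\label{sec:loc}

Assume C1 and C2, and let $F(\xi)=1/2$ and $f(\xi)>0$. By order preservation, the median of the blurred sample is $T_{n,t}\xi_n$, where $\xi_n$ is the middle order statistic of the data. Theorem~\ref{thm:exp} and the equicontinuity shown in Appendix~\ref{app:main} make it asymptotically normal about $T_t\xi$, with influence function
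\[
\psi_t(\xi,z)+T_t'(\xi)\,\{1/2-1_{\{z\le\xi\}}\}/f(\xi).
\]
No moments are required. If $F$ is symmetric, then $T_t\xi=\xi$.

For the mean after one step, with $F$ symmetric about $0$ and of finite variance, Theorem~\ref{thm:clt} gives
\[
\Psi(z)=\eta_F(z)+\int\{z-\eta_F(x)\}\frac{w(z-x)}{\rho_F(x)}\,dF(x).
\]
The term $-\eta_F(x)$ comes from the fluctuation of the denominator. It is missing from Theorem~3 of Chen et al.\ (2016). When both $F$ and $w$ are standard normal,
\[
\Psi(z)=\frac z2+\frac4{3\sqrt3}\,ze^{-z^2/6}.
\]
This satisfies $E\{X_1\Psi(X_1)\}=1$, as translation equivariance requires. Without the term the value would be $5/4$.

\section{Conclusion}

After a fixed number of blurring steps, smooth local statistics are asymptotically normal under every distribution. The empirical distribution function is more delicate. In the worst case it needs more than $2\cdot3^t-3$ derivatives of the density, against $4t-1$ without blurring. Our results keep $t$ and the bandwidth fixed, and they do not concern the limit $t\to\infty$. Weights of compact support, and the endpoint $q=d$ in Theorem~\ref{thm:clt}, are not covered.

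\appendix
\section{Appendix}

Constants $c,C>0$ may change from line to line. When $s$ and $x$ are fixed, we write $\pi=\pi_{s,x}$, $r_s=r_s(x)$ and
\[
u=T_sx,\qquad b=T_{s+1}x-u,\qquad z_y=T_sy-u,\qquad g(z)=(z-b)w(z).
\]
Then $h_s(x,y)=g(z_y)/r_s$ and $\nabla g(z_y)=J_s(x,y)w(z_y)$. In expressions such as $F_ng(z_y)$ the integration is over $y$. Note that $Fg(z_y)=0$.

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}
\begin{proof}
If $u$ lies in a unit cube $Q$, then $\rho_\mu(u)\ge c\mu(Q)$. Hence, for every $\mu$,
\begin{equation}\label{eq:cover}
\int_Q\rho_\mu^{-1}\,d\mu\le C .
\end{equation}
This covering argument is classical in kernel regression (Devroye and Wagner, 1980), and Ganguly and Sengupta (2026) apply it to mean shift. By C1, $w(z)\le C\exp(-c|z|^{1/k})$. Summing (\ref{eq:cover}) over lattice cubes gives
\[
\iint_{|v-u|>R}|v-u|\,\frac{w(v-u)}{\rho_\mu(u)}\,d\mu(u)\,d\mu(v)\le C\exp(-cR^{1/k}).
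\]
By Markov's inequality, $\mu\{|\eta_\mu-{\rm id}|>R+1\}$ has the same bound. Taking $\mu=F^{(0)},\dots,F^{(t-1)}$ proves (i).

Off the exceptional set in (i), $T_sy\in Q$ confines each $T_jy$ to $C\ell(\lambda)^C$ unit cubes. In each of them $\{\rho_{F^{(j)}}\le\lambda\}$ has $F^{(j)}$-mass at most $C\lambda$, by (\ref{eq:cover}). This proves (ii).

The definition of $\pi$, and (ii) summed over cubes, give
\begin{equation}\label{eq:tails}
\pi\{V(z_y)>v\}\le e^{-v}/r_s,\qquad \pi\{r(y)\le\lambda\}\le C\lambda^{1-\eps}/r_s .
\end{equation}
Integrating these tails and using H\"older's inequality proves (iii). The first tail and C1 also give
\begin{equation}\label{eq:logs}
\pi\{1+V(z_y)\}^j\le C\ell(r_s)^j,\quad |b|\le C\ell(r_s)^k,\quad
|z_y-b|+|J_s|\le C\ell(r_s)^k\{1+V(z_y)\}^{2k}.
\end{equation}

As $w\le1$, we have $\|h_s(x,\cdot)\|_p^p\le r_s^{1-p}\,\pi|z_y-b|^p$. Part (iv) now follows by induction from Minkowski's inequality, (iii) and Fubini's theorem. By (ii) and (iv), $\int(1+|T_sy|)^{-d-1}|\psi_s(y,z)|\,dF(y)$ is finite for $F$-almost every $z$. For these $z$, $\psi_{s+1}(x,z)$ is defined at every $x$.
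\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}\label{app:exp}

We use the stochastic domination notation of random matrix theory. Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\eps,D>0$ the bound $|\xi|\le n^\eps\zeta$ holds with probability at least $1-Cn^{-D}$. The bound must hold simultaneously for all parameters considered, and $C$ must not depend on $F$.

Besides the inequalities of Bernstein and Rosenthal, we need the following one (Gin\'e, Lata{\l}a and Zinn, 2000, Proposition 2.4 and Section 2.5). If $H$ is bounded and has mean zero in each variable, then for $p>2$ the $L^p$ norm of $\sum_{i\ne j}H(X_i,X_j)$ is at most
\begin{equation}\label{eq:glz}
C_p\Big\{n\|H\|_{L^2(F\otimes F)}+\sqrt n\sup_y\|H(y,\cdot)\|_2+\sqrt n\sup_z\|H(\cdot,z)\|_2+\sup|H|\Big\}.
\end{equation}

\begin{proof}
Put
\[
G=\{r\ge1/n\},\qquad \theta=\min\{1,1/(nr)\},\qquad \omega(y)=(1+|T_sy-u|)^{-d-1}.
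\]
Summing Lemma~\ref{lem:basic}(ii) over cubes and over dyadic values of $r$ gives, for all $u$ and $s\le t$,
\begin{equation}\label{eq:mass}
F(\omega r^{-\alpha}1_G)\prec n^{\alpha-1}\ \ (\alpha\ge1),\qquad
F(\omega r^{-\alpha}1_{G^c})\prec n^{\alpha-1}\ \ (0\le\alpha<1).
\end{equation}
For $x\in G$ we have $b\prec1$. Hence $g$, $w$ and their first two derivatives at $z$ are $O_\prec((1+|z|)^{-d-1})$, and also $O_\prec(w(z)+1/n)$. In particular
\begin{equation}\label{eq:op}
A_s\phi(x)\prec|\phi(x)|+F(\omega|\phi|)/r(x),\qquad x\in G.
\end{equation}

Uniformity in $x\in G$ is obtained as follows. The function $\rho_{F^{(s)}}$ is $C$-Lipschitz and has Lebesgue integral $\int w$. So the set $\{\rho_{F^{(s)}}\ge1/n\}$, which contains $u$, is covered by $Cn^C$ unit cubes. Apart from the factor $1/r_s$, each sum to which we apply a concentration inequality depends on $x$ only through $(u,b)$, and is $Cn^C$-Lipschitz in these variables. A union bound over a net of polynomial size therefore suffices. For instance, Bernstein's inequality gives, uniformly on $G$,
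\begin{equation}\label{eq:bern}
F_n(\omega\theta)\prec1/n,\qquad
(F_n-F)\phi(z_y)\prec(r_s/n)^{1/2}\quad\text{for }\phi=w,\ g,\ \nabla g .
\end{equation}

\emph{Step 1: truncation.} Let $\tilde\psi_0=0$ and $\tilde\psi_{s+1}(\cdot,z)=1_G\{h_s(\cdot,z)+A_s\tilde\psi_s(\cdot,z)\}$. Let $L_s(x)$, $\tilde L_s(x)$ and $N_s(x)$ be the $F_n$-averages of $\psi_s(x,\cdot)$, $\tilde\psi_s(x,\cdot)$ and $h_s(x,\cdot)$. By induction, on $G$,
\begin{equation}\label{eq:trunc}
\sup_z|\tilde\psi_s(x,z)|\prec1/r(x),\qquad
\|\tilde\psi_s(x,\cdot)\|_2^2\prec1/r(x),\qquad
\tilde L_s\prec\theta^{1/2}.
\end{equation}
The first bound uses (\ref{eq:mass}) and (\ref{eq:op}). The other two use Lemma~\ref{lem:basic}(iii) with $\alpha=1/2$, together with $\|h_s(x,\cdot)\|_2^2\prec1/r(x)$ and $N_s\prec\theta^{1/2}$.

For $y\notin G$ and $p\ge2$, Rosenthal's inequality and Lemma~\ref{lem:basic}(iv) give
\[
(E|L_s(y)|^p)^{1/p}\le Cr(y)^{-\eps}\{nr(y)\}^{-1+1/p}.
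\]
Take $\eps<1/p$ and use Minkowski's inequality and (\ref{eq:mass}). Since $p$ is arbitrary, $F(\omega|L_s|1_{G^c})\prec1/n$. This is uniform over the cubes above, because $\omega$ changes by a bounded factor as $u$ ranges over a cube. On $G$ we have $L_{s+1}-\tilde L_{s+1}=A_s(L_s-\tilde L_s)$. So (\ref{eq:mass}), (\ref{eq:op}) and induction give
\begin{equation}\label{eq:compare}
L_s-\tilde L_s\prec\theta\ \text{ on }G,\qquad F(\omega|L_s-\tilde L_s|)\prec1/n .
\end{equation}
For $s=t$, bounds involving $\omega$ are meant for one fixed $u$.

\emph{Step 2: the quadratic term.} Let $M$ be a deterministic matrix function with $M\prec\omega$. We claim that
\begin{equation}\label{eq:quad}
(F_n-F)(M\tilde L_s)\prec1/n .
\end{equation}
The left side equals $n^{-2}\sum_{i,j}H(X_i,X_j)$, where $H(y,z)$ is $M(y)\tilde\psi_s(y,z)$ minus its mean in $y$. This kernel has mean zero in each variable. By (\ref{eq:mass}) and (\ref{eq:trunc}), the four norms in (\ref{eq:glz}) are $O_\prec$ of $1$, $\sqrt n$, $\sqrt n$ and $n$, respectively. The off-diagonal sum is thus $O_\prec(n)$. The diagonal sum is $O_\prec(n^2F_n(\omega\theta)+n)=O_\prec(n)$. This proves (\ref{eq:quad}).

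\emph{Step 3: induction on $s$.} We show that $\Delta_s-\tilde L_s\prec\theta$ on $\{r\ge n^{\delta-1}\}$ for every $\delta>0$. With (\ref{eq:compare}), this proves the theorem. The claim is trivial for $s=0$. Assume it for $s$.

At a sample point every empirical denominator is at least $w(0)/n$. Hence (\ref{eq:logs}), applied to $F_n$, gives $T_{n,s}X_i-X_i\prec1$. By Lemma~\ref{lem:basic}(i), $T_sX_i-X_i\prec1$ as well, so $\Delta_s(X_i)\prec1$. Where $r<n^{\delta-1}$ we have $\theta\ge n^{-\delta}$, and $\delta$ is arbitrary. Therefore
\begin{equation}\label{eq:sample}
\Delta_s-\tilde L_s\prec\theta\quad\text{and}\quad\Delta_s\prec\theta^{1/2}\qquad\text{at all sample points.}
\end{equation}

Let $s<t$ and $r(x)\ge n^{\delta-1}$, and note that $1/n\le r_s\theta(x)$. With $\xi_y=\Delta_s(y)-\Delta_s(x)$, the update gives the identity
\begin{equation}\label{eq:ident}
\Delta_{s+1}(x)-\Delta_s(x)=\frac{F_n\,g(z_y+\xi_y)}{F_n\,w(z_y+\xi_y)} .
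\end{equation}
At each sample point $y$, expand $g$ and $w$ to first order in $\xi_y$. If $|\Delta_s(y)|\ge|\Delta_s(x)|$, the remainder is $O_\prec(\omega(y)\theta(y))$, since $\xi_y\prec\theta(y)^{1/2}\le1$. Otherwise $\xi_y\prec\theta(x)^{1/2}\le n^{-\delta/2}$. Then, by C1, either $V$ changes by $o(1)$ along the segment from $z_y$ to $z_y+\xi_y$, or it exceeds $2\log n$ on the whole segment. So the remainder is $O_\prec(\{w(z_y)+1/n\}\theta(x))$. By (\ref{eq:bern}), the averaged remainder is $O_\prec(r_s\theta(x))$.

For the denominator, $|\nabla w(z_y)|^2\le Cw(z_y)\omega(y)$ and the Cauchy--Schwarz inequality give
\[
F_n\{|\nabla w(z_y)||\xi_y|\}\prec\{r_sF_n(\omega\theta)\}^{1/2}+r_s\theta(x)^{1/2}\prec r_s\theta(x)^{1/2}.
\]
The denominator is therefore $r_s\{1+O_\prec(\theta(x)^{1/2})\}$.

In the linear term $F_n\{\nabla g(z_y)\xi_y\}$ of the numerator, first replace $\Delta_s$ by $\tilde L_s$, and then $F_n$ by $F$. By (\ref{eq:bern}), (\ref{eq:quad}), (\ref{eq:sample}) and the induction hypothesis, each replacement costs $O_\prec(r_s\theta(x))$. The numerator is thus
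\[
r_s\{N_s+A_s\tilde L_s-\tilde L_s+O_\prec(\theta)\}(x)=r_s\{\tilde L_{s+1}-\tilde L_s+O_\prec(\theta)\}(x).
\]
Substituting in (\ref{eq:ident}) and using (\ref{eq:trunc}) proves the claim for $s+1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:contr}}\label{app:contr}

Under C1 and C2, differentiation gives
\begin{equation}\label{eq:cov}
\eta_\mu'(u)={\rm Cov}\{Y,V'(Y-u)\}\ge0,\qquad Y\sim w(v-u)\,d\mu(v)/\rho_\mu(u).
\end{equation}
So $T_s$ and $T_{n,s}$ are nondecreasing, as in Lemma~1 of Chen et al.\ (2016). Let $\sigma_s(x)^2$ be the variance of $T_sy$ under $\pi$. Under C3 the covariance in (\ref{eq:cov}) is comparable to the variance of $Y$, and $z^2\le CV(z)$. Hence
\begin{equation}\label{eq:deriv}
T_{s+1}'\asymp\sigma_s^2\,T_s'>0,\qquad \sigma_s^2\le C\ell(r_s).
\end{equation}
In the one-dimensional proofs, constants may depend on $F$.

\begin{proof}
The bound $T_s'\la1$ follows from (\ref{eq:deriv}). Put $m=f^{1/(1-a)}$. We first show that
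\begin{equation}\label{eq:local}
F(I)\ge c\,h\,m(y),\qquad0<h\le1,
\end{equation}
for $I=[y-h,y+h]$, and under (H) also for $I=[y,y+h]$ and $I=[y-h,y]$.

Under (P), suppose $f(y)>0$ and move from $y$ in a direction in which $f$ does not decrease. This leads to one of finitely many endpoints, and $f$ is positive and continuous there. So $f\ge f(y)/2$ on an interval of fixed length with endpoint $y$, which gives (\ref{eq:local}). Under (H), let $P$ be the Taylor polynomial of $f$ at $y$. Equivalence of norms on polynomials gives $\int_I|P|\ge chf(y)$, while $|P|\le f+Ch^\beta$ on $I$. Thus $F(I)\ge chf(y)-Ch^{1+\beta}$. Applying this with $c'hf(y)^{1/\beta}$ in place of $h$, for a small $c'$, proves (\ref{eq:local}).

By (\ref{eq:logs}) and C3, $|(\log\rho_\mu)'|\le C\ell(\rho_\mu)^{1/2}$, so $\ell(\rho_\mu)^{1/2}$ is $C$-Lipschitz. With (\ref{eq:deriv}), induction on $s$ gives
\[
T_s'(y')\le C\ell(r(y))^s\qquad\text{whenever }|y'-y|\le c\,\ell(r(y))^{-t}.
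\]
For $h=c\,\ell(r(y))^{-t}(1+|z_y|)^{-1}$ and $|y'-y|\le h$, it follows that $w(z_{y'})\ge cw(z_y)$. Hence (\ref{eq:local}) yields
\begin{equation}\label{eq:hazard}
m(y)\,w(z_y)/r_s(x)\le C\ell(r(y))^t(1+|z_y|)\,\bar\pi(y).
\end{equation}
Here $\bar\pi=1$ under (P), and $\bar\pi(y)=\min\{\pi(-\infty,y],\pi[y,\infty)\}$ under (H). Taking $y=x$ for each $s<t$ gives $m\le Cr\ell(r)^t$, and so $f\la r^{1-a}$.

For $\Lambda>1$ let
\[
W=\{y:\ r(y)\ge c\,r(x)^\Lambda,\ |z_y|\le C\ell(r(x))\}.
\]
By (\ref{eq:tails}), the constants can be chosen so that $\pi(W^c)\le\frac12r(x)^{(\Lambda-1)/2}$. On $W$ we have $\ell(r(y))^t(1+|z_y|)\la1$, and so $m(y)\la r(y)$. For $0\le\delta<1/2-a$, write
\[
m^{1-a-\delta}\,w/r_s=(mw/r_s)^{1-a-\delta}(w/r_s)^{a+\delta}.
\]
Then (\ref{eq:hazard}) gives
\begin{equation}\label{eq:dens}
r(y)^{-\delta}\,\frac{d\pi}{dy}\la r(x)^{-a-\delta}\,\bar\pi(y)^{1-a-\delta},\qquad y\in W.
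\end{equation}

Suppose that $T_s'\ga r^{a(3^s-1)}$, which is true for $s=0$. The image under $T_s$ of $\pi$ restricted to $W$ has mass at least $1/2$. By (\ref{eq:dens}) with $\delta=0$, its density is $\la r(x)^{-a-\Lambda a(3^s-1)}$. So $\sigma_s$ is at least a constant times the reciprocal of this density bound. Since $\Lambda>1$ is arbitrary,
\begin{equation}\label{eq:sigma}
\sigma_s\ga r^{a3^s}.
\end{equation}
By (\ref{eq:deriv}), $T_{s+1}'\ga r^{a(3^{s+1}-1)}$, which completes the induction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fluct}}\label{app:fluct}
\begin{proof}
Put $e_{s,\gamma}=(T_s')^{1/2}r^{-(1+\gamma)/2}$ and $\gamma_s=a(3^s-3)$.

\emph{Step 1: propagation of an earlier error.} Let $1\le s<t$ and $0\le\gamma<1/2-a$. We claim that
\begin{equation}\label{eq:prop}
|\phi|\le e_{s,\gamma}\quad\Longrightarrow\quad|A_s\phi|\la e_{s+1,\,\gamma+2a3^s}.
\end{equation}
Under (P), Lemma~\ref{lem:contr} gives $1\la T_j'\la1$ for $j\le t$, and the claim follows from Lemma~\ref{lem:basic}(iii).

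Assume (H). By (\ref{eq:cov}),
\[
A_s\phi(x)=\frac{T_{s+1}'(x)}{T_s'(x)}\,\phi(x)+\int J_s(x,y)\phi(y)\,\pi(dy).
\]
The first term is $\la e_{s+1,\gamma}$, because $T_{s+1}'/T_s'\la1$. For the integral, take $\Lambda$ large in the definition of $W$. By H\"older's inequality and Lemma~\ref{lem:basic}(iii), $W^c$ then contributes at most $Cr(x)$. This is $\la\sigma_s^{1/2}$ by (\ref{eq:sigma}). On $W$ we have $|J_s|\la1$.

Choose $\delta\in(\gamma,1/2-a)$. Chebyshev's inequality gives $\bar\pi(y)\le\min\{1,\sigma_s^2/(z_y-b)^2\}$. Substituting $v=z_y-b$ in (\ref{eq:dens}) yields a reverse Poincar\'e inequality:
\[
\int_WT_s'(y)\,r(y)^{-\delta}\,\pi(dy)\la r(x)^{-a-\delta}\int_\R\min\{1,\sigma_s^2/v^2\}^{1-a-\delta}\,dv\le C\sigma_s\,r(x)^{-a-\delta}.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(iii) with $\alpha=1+\gamma-\delta$,
\[
\int_We_{s,\gamma}\,d\pi\la\big\{\sigma_s\,r(x)^{-a-\delta}\;r(x)^{-1-\gamma+\delta}\big\}^{1/2}=\sigma_s^{1/2}\,r(x)^{-(1+\gamma+a)/2}.
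\]
Finally, (\ref{eq:deriv}), (\ref{eq:sigma}) and Lemma~\ref{lem:contr} give
\[
\sigma_s\asymp\frac{T_{s+1}'}{\sigma_sT_s'}\la T_{s+1}'\,r^{-a(2\cdot3^s-1)}.
\]
This proves (\ref{eq:prop}).

\emph{Step 2: the new error.} We use the classical H\"older modulus of the empirical process. For $0<\eps<1/2$,
\begin{equation}\label{eq:modulus}
\sup_{I\text{ interval}}\ \frac{\sqrt n\,|F_n(I)-F(I)|}{\{F(I)+1/n\}^{1/2-\eps}}=O_p(1).
\end{equation}
To verify it, take $F$ uniform. For a dyadic interval of length $2^{-j}\ge1/(2n)$ and $K\ge1$, Bernstein's inequality shows that the numerator exceeds $K2^{-j(1/2-\eps)}$ with probability at most $2\exp(-cK2^{j\eps})$. The sum of these probabilities tends to $0$ as $K\to\infty$. A general interval is a union of at most two dyadic intervals per level and two end pieces, each inside an interval of the finest level. This gives (\ref{eq:modulus}).

The positive and negative parts of $g$ are log-concave, so their upper level sets in $y$ are intervals. Also $|g|\le C\ell(r(x))^k$ and $Fg(z_y)^2\le r_s\sigma_s^2$. Integrating (\ref{eq:modulus}) over the levels gives
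\[
r_s|N_s(x)|\le\frac{O_p(1)}{\sqrt n}\int_0^{C\ell(r(x))^k}\Big(\frac{r_s\sigma_s^2}{v^2}+\frac1n\Big)^{1/2-\eps}dv .
\]
Here $r_s\sigma_s^2\ge cr(x)^3$ by (\ref{eq:sigma}). After renaming $\eps$, we obtain on $G$
\[
|N_s|\le O_p(1)\{n^{-1/2}\sigma_sr^{-1/2-\eps}+n^\eps\theta\}.
\]
Moreover $\sigma_sr^{-1/2}\la e_{s+1,\,a(3^s-1)}\le e_{s+1,\gamma_{s+1}}$, by (\ref{eq:deriv}) and Lemma~\ref{lem:contr}.

\emph{Step 3.} For $1\le s\le t$ and every $\eps>0$, we claim that
\[
|\tilde L_s|\le O_p(1)\{n^{-1/2}e_{s,\gamma_s+\eps}+n^\eps\theta\}1_G .
\]
For $s=1$ this is Step 2. To pass to $\tilde L_{s+1}=1_G(N_s+A_s\tilde L_s)$, split $\tilde L_s$ into two parts bounded by the two terms. Apply (\ref{eq:prop}) to the first part, noting that $\gamma_s+a<1/2$ and $\gamma_{s+1}=\gamma_s+2a3^s$. Apply (\ref{eq:mass}) and (\ref{eq:op}) to the second. This proves the claim.

On $\{r\ge n^{-3/5}\}$ we have $\Delta_t-\tilde L_t\prec\theta$. Since $a<1/4$, on this set
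\[
n^\eps\theta\le n^{-1/2}r^{a-1/2}\le Cn^{-1/2}e_{t,\gamma}
\]
for $\eps\le1/20$ and $\gamma>\gamma_t$. The last inequality is from Lemma~\ref{lem:contr}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Write $T=T_t$, $T_n=T_{n,t}$ and $Z_n=Z_n^{(t)}$.

(i) On a compact interval $r$ is bounded below, so $\Delta_t=L_t+o_p(n^{-1/2})$ uniformly. We have
\begin{equation}\label{eq:tight}
L_{s+1}(x)=\eta_{F^{(s)}}'(u)L_s(x)+r_s(x)^{-1}\big[(F_n-F)g(z_y)+F\{g'(z_y)L_s(y)\}\big].
\end{equation}
Integrate by parts and use the monotonicity of $T_s$. As a function of $x$, the first term in brackets then has supremum and Lipschitz constant at most $C\sup|F_n-F|$. For the second term the corresponding bound is $CF(\omega|L_s|)$, with $u=0$ in $\omega$. This is $O_p(n^{-1/2})$ by Lemma~\ref{lem:basic}(ii) and (iv). By induction, $\sqrt nL_t$ is tight in the space of continuous functions on each compact interval. By the multivariate Central Limit Theorem, it converges jointly with $\sqrt n(F_n-F)$.

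For $x\in K$ let $x_n=\sup\{y:T_ny\le Tx\}$. With probability tending to one, $Tx-Tx_n=\Delta_t(x_n)$ for all $x\in K$. Since $T'>0$ near $K$, we get $x_n-x=-L_t(x)/T'(x)+o_p(n^{-1/2})$ uniformly. Therefore, uniformly on $K$,
\[
Z_n(Tx)=\sqrt n(F_n-F)(x_n)+\sqrt n\{F(x_n)-F(x)\}=\sqrt n\,F_n\kappa_x+o_p(1).
\]

(ii) By (i), it suffices to show that $\sup_{v>T(R)}|Z_n(v)|$ tends to zero in probability as $n\to\infty$ and then $R\to\infty$. The left tail is treated in the same way.

With probability tending to one, the sets $\{T\le v\}$ and $\{T_n\le v\}$ contain $(-\infty,R-1]$ for all such $v$. Their symmetric difference $I_v$ then lies in $(R-1,\infty)$, and
\[
|Z_n(v)|\le\sup_{y\ge R-1}\sqrt n\,|F_n(y)-F(y)|+\sqrt n\,F(I_v).
\]
The first term is negligible by Donsker's theorem. For $y\in I_v$, the level $v$ lies between $Ty$ and $T_ny$, so $|Ty-v|\le|\Delta_t(y)|$.

Choose $\gamma>a(3^t-3)$ with $\gamma+2a<1/2$, and take $K_n\ge1$. For $y\in I_v$ with $r(y)\ge n^{-3/5}$, Lemmas~\ref{lem:contr} and~\ref{lem:fluct} give
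\begin{equation}\label{eq:two}
T'(y)\ge c\,r(y)^{\gamma+2a},\qquad
T'(y)\ge cK_n^{-2}(1+\sqrt n\,|Ty-v|)^2\,r(y)^{1+\gamma}.
\end{equation}
Take the geometric mean of these bounds, with weight $\lambda$ on the second. At $\lambda=1/2$ the exponent of $r$ is $1/2+\gamma+a<1-a$. Fix $\lambda>1/2$ for which it is still below $1-a$. Since $f\la r^{1-a}$, there is $\zeta>0$ with
\[
f(y)\le CK_n^2\,f(y)^\zeta\,T'(y)\,(1+\sqrt n\,|Ty-v|)^{-2\lambda}.
\]
Integration gives
\[
\sqrt n\,F(I_v\cap\{r\ge n^{-3/5}\})\le CK_n^2\sup_{y\ge R-1}f(y)^\zeta .
\]
The supremum tends to $0$ as $R\to\infty$, because $f\la r^{1-a}$ and $r\le\rho_F\to0$ at infinity.

It remains to bound the mass of the points of $I_v$ with $r<n^{-3/5}$. Those within $n^{1/100}$ of $v$ have mass $o(n^{-1/2})$ by Lemma~\ref{lem:basic}(ii). For any other $y\in I_v$, the level $v$ lies between $y$ and $Ty$, or between $y$ and $T_ny$. Points of the first kind have mass $O(1/n)$ by Lemma~\ref{lem:basic}(i). Since $T_n$ is monotone, all the points of the second kind at this distance from $v$ form at most two intervals. These contain no observation, as observations move by at most $C(\log n)^k$. Their mass is therefore $O_p(n^{-1}\log n)$, uniformly in $v$. This proves (ii).

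(iii) Let $\chi$ be a smooth even density on $\R$, supported in $[-1,1]$, with $\chi(0)>0$. Put $\delta_j=2^{-j}$, $x_j=e^{\sqrt j}$ and, for a large $j_0$,
\[
f(y)=c\sum_{j\ge j_0}\delta_j^\beta\Big\{\chi\Big(\frac{y-x_j}{\delta_j}\Big)+\chi\Big(\frac{y+x_j}{\delta_j}\Big)\Big\}.
\]
This density is symmetric, lies in $C^\beta$ and has all moments. Fix a large $j$. Write $\delta=\delta_j$, $S=[x_j-\delta,x_j+\delta]$ and $p=F(S)\asymp\delta^{\beta+1}$.

The distance from $S$ to the rest of the support grows faster than every power of $j$. By Lemma~\ref{lem:basic}(i), for every $D$ and uniformly in $|u-x_j|\le1$,
\[
\int_{S^c}w(T_sy-u)^{1/2}\,dF(y)=O(\delta^D).
\]
By H\"older's inequality and Lemma~\ref{lem:basic}(ii) and (iv), the same holds with an extra factor $\|\psi_s(y,\cdot)\|_2$. Suppose $T_s(S)\subset[x_j-1,x_j+1]$. Then $r_s\asymp p$ on $S$. For $x\in S$, the integrals defining $b$, $\sigma_s^2$ and $A_s\psi_s$ can be restricted to $S$ at a cost $O(\delta^D)$, the last one in $L^2(F)$. In particular $\sigma_s\le{\rm diam}\,T_s(S)+O(\delta^D)$. Induction with (\ref{eq:deriv}) now gives, on $S$,
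\[
T_sx=x_j+O(\delta),\qquad T_s'=O(\delta^{3^s-1}),\qquad{\rm diam}\,T_s(S)=O(\delta^{3^s}).
\]

For $x,z\in S$ we have $w(z-x)=w(0)\{1+O(\delta^2)\}$. As $\chi$ is even, $T_1x=x_j+O(\delta^3)$. Thus
\[
h_0(x,z)=\{z-x_j+O(\delta^3)\}/p,\qquad h_s(x,z)=O(\delta^3/p)\quad(s\ge1).
\]
The operator $A_s$ fixes constants, and $J_s$ is bounded on $S\times S$. By induction, uniformly for $x\in S$, the function $\psi_t(x,z)-(z-x_j)/p$ has norm $O(\delta^3/\sqrt p)$ in $L^2(S,F)$. Hence $\|\psi_t(x_j,\cdot)\|_2\ge c\delta/\sqrt p$. Since $f(x_j)\asymp p/\delta$,
\[
\|\kappa_{x_j}\|_2\ge c\sqrt p\,\delta^{1-3^t}-o(1)\ge c\,\delta^{(\beta+3-2\cdot3^t)/2}-o(1).
\]
So $\|\kappa_{x_j}\|_2$ is bounded away from $0$.

Every $Z_n$ vanishes at $+\infty$, and this property is closed in $\ell^\infty(\R)$. A weak limit $Z$ would therefore satisfy $Z(Tx_j)\to0$ almost surely. But by (i), $Z(Tx_j)$ is normal with standard deviation $\|\kappa_{x_j}\|_2$, a contradiction. The same argument works in $D[0,1]$. There, having left limit $0$ at $1$ is a closed property, and (i) identifies the limit near each $F(x_j)$.
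\end{proof}

\subsection{Proof of Remark \ref{rem:dexp}}\label{app:dexp}
\begin{proof}
Formula (\ref{eq:cov}) holds wherever $\mu$ has no atom. So $T_s$ and $T_{n,s}$ are nondecreasing. By induction, $F^{(s)}$ has no atoms, and $T_s$ is continuously differentiable with $T_s'>0$ on $\{0<F<1\}$. We may thus read $V'(z_y)$ as ${\rm sign}(y-x)$. The proof of Lemma~\ref{lem:basic} is unchanged.

In (\ref{eq:ident}), both $z_y$ and $z_y+\xi_y$ lie in the closed half-line determined by this sign. The Taylor expansions therefore never cross the corner of $w$. In the net argument, also round the $x$ in ${\rm sign}(y-x)$ to one of $n^2$ equally spaced quantiles of $F$. Each quantile cell holds $O_\prec(1)$ observations and $\tilde L_s\prec1$, so the sums in (\ref{eq:bern}) and (\ref{eq:quad}) change by $O_\prec(1/n)$. In (\ref{eq:tight}), the jump of $g'$ adds at most $C\int_x^{x'}|L_s|\,dF$ to an increment, which preserves tightness. The rest of the two proofs is unchanged.

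Now let the support be compact, with right endpoint $x^*$. Put $v^*=F(ye^y)/F(e^y)=\eta_F(x^*)$. All updated observations are at most $v_n^*=F_n(ye^y)/F_n(e^y)$. By the ordinary Central Limit Theorem, the event $v_n^*\le v^*-n^{-1/2}$ has probability bounded away from $0$ for large $n$.

Let $\eta_F(y_n)=v^*-n^{-1/2}$, so that $y_n\uparrow x^*$. Near $x^*$, (\ref{eq:cov}) gives $\eta_F'(u)\le C\{1-F(u)\}$. Hence $n^{-1/2}\le C(x^*-y_n)\{1-F(y_n)\}$. On the event above, $Z_n^{(1)}(\eta_F(y_n))=\sqrt n\{1-F(y_n)\}\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nb}}\label{app:nb}
\begin{proof}
We apply the preceding results with one iteration, so that $r=\rho_F$ and $\sigma^2:=\sigma_0^2=\eta_F'$. This is allowed in (ii) because $4t-1\ge3$. Let $T=T_{[t]}$ and $u_s=T_{[s]}x$, and let $u_s+\Delta_s$ be the empirical iterate. Then
\begin{equation}\label{eq:nb}
\Delta_{s+1}=(\eta_{F_n}-\eta_F)(u_s+\Delta_s)+\eta_F(u_s+\Delta_s)-\eta_F(u_s).
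\end{equation}
On compact intervals, Theorem~\ref{thm:exp} and the tightness of $\sqrt nL_1$ give $\Delta_t=F_n\psi_{[t]}(x,\cdot)+o_p(n^{-1/2})$ by induction. The linear term, multiplied by $\sqrt n$, is tight. The inversion in Appendix~\ref{app:main} then proves (i).

For (ii) we use the ascent property $\rho_\mu\circ\eta_\mu\ge\rho_\mu$ (Cheng, 1995; Comaniciu and Meer, 2002), which for the normal weight follows from Jensen's inequality. With (\ref{eq:deriv}) and (\ref{eq:sigma}), it gives $r(x)^a\la\sigma(u_s)\la1$. Hence $T'\ga r^{2at}$.

Let $r(x)\ge2n^{-3/5}$ and $|u-u_s|\le n^{-1/10}$. The weights $w(y-u)$ and $w(y-u_s)$ differ by a factor $1+o(1)$ when $|y-u_s|\le\log n$. The remaining $y$ contribute $O(n^{-10})$ to the integrals for $\rho_F$ and $\sigma^2$. So $\rho_F(u)\ge\rho_F(u_s)/2$ and $\sigma(u)\le C\sigma(u_s)$ for large $n$. Now (\ref{eq:nb}), Lemma~\ref{lem:fluct} and induction give, for every small $\eps>0$,
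\[
|\Delta_{s+1}|\le O_p(1)\,n^{-1/2}\sigma(u_s)\,r(x)^{-1/2-\eps}=o_p(n^{-1/10}).
\]
Also $\sigma(u_{t-1})\la T'(x)^{1/2}r(x)^{-a(t-1)}$. Thus (\ref{eq:two}) holds for every $\gamma>2a(t-1)$, with the cutoff $2n^{-3/5}$. We can arrange $\gamma+2a<1/2$ under (P), and under (H) because $\beta>4t-1$.

The proof of Theorem~\ref{thm:main}(ii) now applies, once its two displacement bounds are checked. By the ascent property and (\ref{eq:logs}), observations move by at most $C(\log n)^{1/2}$, and $|Ty-y|\le C\ell(\rho_F(y))^{1/2}$. If $v$ lies between $y$ and $Ty$, it follows that $\rho_F(y)\le C\exp(-c|y-v|^2)$. By (\ref{eq:cover}), such $y$ with $|y-v|>n^{1/100}$ have mass $O(1/n)$, as required.

For (iii), use the density of Appendix~\ref{app:main}. There $\eta_F(S)\subset S$ and $\eta_F'=O(\delta^2)$ on $S$. So $T'(x_j)=O(\delta^{2t})$, and $\psi_{[t]}(x_j,z)=\{z-x_j+O(\delta^3)\}/p$ for $z\in S$. Hence $\|\kappa_{x_j}\|_2\ge c\delta^{(\beta+1-4t)/2}-o(1)$, and the same contradiction follows.
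\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}
\begin{proof}
Let $M(y)=\nabla\varphi(T_ty)^\top$.

(i) Take $s=t$ and $u=0$ in $\omega$. Taylor's formula and (\ref{eq:sample}) give
\begin{equation}\label{eq:taylor}
F_n^{(t)}\varphi=F_n(\varphi\circ T_t)+F_n(M\tilde L_t)+O_\prec(F_n(\omega\theta)).
\end{equation}
By (\ref{eq:bern}), (\ref{eq:compare}) and (\ref{eq:quad}), the last two terms sum to $F(ML_t)+O_\prec(1/n)$. Thus $S_n=\sqrt n\,F_n\Psi+O_\prec(n^{-1/2})$. By Lemma~\ref{lem:basic}(ii) and (iv), $F\Psi=0$ and $\|\Psi\|_3\le C$ uniformly in $F$. The Central Limit Theorem and the Berry--Esseen inequality finish the proof.

(ii) Constants may now depend on $F$. By Lemma~\ref{lem:basic}(ii), $F\{r\le\lambda\}\le CR^{-q}+CR^d\lambda^{1-\eps}$ for $R\ge1$. Hence
\[
F\{r\le\lambda\}\le C\lambda^{\nu-\eps},\qquad\nu=q/(q+d)>1/2 .
\]
So (\ref{eq:mass}) holds with $\omega=1$ and $n^{\alpha-\nu}$ on the right, its second part for $\alpha<\nu$. Expansion (\ref{eq:taylor}) holds with $\omega=1$, and $F_n\theta\prec n^{-\nu}$.

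In the proof of (\ref{eq:quad}), the off-diagonal sum is now $O_\prec(n^{(3-\nu)/2})$ and the diagonal sum is $O_\prec(n^{2-\nu})$. So $(F_n-F)(M\tilde L_t)\prec n^{-\nu}$. Further, $F(|L_t-\tilde L_t|1_G)\prec F\theta\prec n^{-\nu}$, and
\[
E\,F(|L_t|1_{G^c})\le Cn^{-1/2}F(r^{-1/2-\eps}1_{G^c})\le Cn^{2\eps-\nu}.
\]
Therefore $S_n=\sqrt n\,F_n\Psi+o_p(1)$. Finally $\Psi\in L^2(F)$. Indeed $Fr^{-1/2-\eps}<\infty$ for small $\eps$, $q\ge2$, and $T_t-{\rm id}$ has all moments by Lemma~\ref{lem:basic}(i).

(iii) Fix $\zeta>0$ with $q<d(1-2\zeta)$. A block of size $K$ consists of $K$ pairs of atoms $\{x,x+e_1\}$, with masses $2p/3$ and $p/3$, where $p=K^{2\zeta-2}$. Place the pairs at mutual distances at least $\log K$, and at distance of order $K^{1/d}\log K$ from the origin. The block contributes $O(K^{2\zeta-1+q/d}\log^qK)=o(1)$ to the $q$th moment. Associate with it the sample size $n=\lfloor K^{2-3\zeta}\rfloor$.

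Let $F$ consist of a sequence of blocks, preceded by an atom at $0$ that carries the remaining mass. Let the sizes grow so fast that the $q$th moment is finite and the following hold for each block. All other atoms are at distance at least $\log K$ from it, each earlier atom has mass at least $1/\log K$, and the later atoms have total mass at most $n^{-3}$.

Consider the first coordinate of $F_n(T_{n,1}-{\rm id})-F(T_1-{\rm id})$. By (\ref{eq:sample}) and $\|T_1-{\rm id}\|_2\le C$, the earlier atoms contribute $O_p(n^{-1/2+\eps})$ for every $\eps>0$. The later atoms are not sampled, with probability tending to one, and they contribute $O(n^{-3/2})$.

Within the block, the interaction of a pair with all other atoms is smaller than every power of $1/K$. The population term is therefore $\{c_0+o(1)\}Kp$, where
\[
c_0=\frac{2w_1}3\Big(\frac1{2+w_1}-\frac1{1+2w_1}\Big)\ne0,\qquad w_1=e^{-1/2}.
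\]
An observation in the block moves by at most $1+o(1)$, and only negligibly unless a second observation falls in its pair. So the sample term is $O_p(Kp\cdot np)=o_p(Kp)$. Since $\sqrt n\,Kp\asymp K^{\zeta/2}$ and $(F_n-F)\,{\rm id}=O_p(n^{-1/2})$, we conclude that $|S_n|\to\infty$ in probability along these sample sizes.
\end{proof}

\end{document}
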